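# A SHORT PROOF OF THE LOCATION THEOREM FOR THE CELIS–DENNIS–TAPIA SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yuan proved that if the Celis–Dennis–Tapia (CDT) subproblem is strictly feasible and its dual function has a unique maximizer, then every "related region" of that maximizer contains the Lagrangian multipliers of a global solution. We give a short, self-contained proof based on one inequality for the quadratic penalty function. We also consider strictly feasible problems in which no global solution has a positive semidefinite Hessian of the Lagrangian. For these, the multipliers of a global solution are joined to the dual maximizer by a half-open segment on which the Hessian has exactly one negative eigenvalue. This places them in one specified connected branch, where the original theorem leaves up to three.

**Key words.** CDT subproblem, Lagrangian multipliers, dual function, penalty function

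**AMS subject classifications.** 65K10, 90C20, 90C46

## 1. Introduction

This paper concerns the global solutions of the problem

$$\min_{d\in\mathbb R^n}\ \Phi(d)=\tfrac12 d^TBd+g^Td \tag{1.1}$$

subject to

$$\|d\|\le\Delta, \tag{1.2}$$

$$\|A^Td+c\|\le\xi. \tag{1.3}$$

Here $B\in\mathbb R^{n\times n}$ is symmetric, $A\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$, $c\in\mathbb R^m$, and $\|\cdot\|$ is the Euclidean norm. Celis, Dennis, and Tapia [5] introduced the problem to compute trust region steps for equality constrained optimization.

The Hessian of the Lagrangian need not be positive semidefinite at a global solution. Yuan [12] showed that, under strict feasibility and for suitable multipliers, it has at most one negative eigenvalue. Further optimality conditions are given by Peng and Yuan [10] and Bomze and Overton [4]. Strong duality is studied by Beck and Eldar [2] and Ai and Zhang [1]. For algorithms, see Li and Yuan [8], Bienstock [3], and Sakaue et al. [11].

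Chen and Yuan [6] asked where in the dual plane the multipliers lie. Their main result, Theorem 6.3 of [6], confines them to a related region of the dual maximizer when that maximizer is unique. The original proof, the only one we know, applies three tools to a problem with a shifted objective:

- Yuan's theorems, which treat unique and nonunique multipliers separately;
- a study of the dual function at singular Hessians by limits and generalized inverses [6, section 4];
- a perturbation lemma identifying certain multipliers with the dual maximizer [6, Lemma 6.2].

We keep their shifted objective and use none of these tools. The needed part of Yuan's theorems follows from the single inequality (3.2) and a passage to the limit. No cases arise from inactive constraints, dependent gradients, or nonunique multipliers. The other two tools are replaced by the one-line comparison (4.2), which holds whether or not the Hessian is singular.

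Two further ideas are borrowed. Obtaining multipliers from a quadratic penalty is classical; see McShane [9]. Looking in a plane of negative curvature for another point with the same constraint values goes back to Yuan [12]. The simplification comes from using the second idea on the penalty function, before taking the limit.

As in [6], we assume throughout that some point $d^0$ satisfies both (1.2) and (1.3) strictly.

Section 2 gives the definitions. Section 3 bounds the number of negative eigenvalues, and section 4 completes the proof of the location theorem. Section 5, which that proof does not use, reduces the number of candidate branches from three to one. Section 6 contains the conclusions.

## 2. Some basic definitions

Inequalities between vectors are componentwise. Put

$$q(d)=\frac12\begin{pmatrix}\|d\|^2-\Delta^2\\ \|A^Td+c\|^2-\xi^2\end{pmatrix},\qquad Q(s)=\frac12\begin{pmatrix}\|s\|^2\\ \|A^Ts\|^2\end{pmatrix}.$$

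The constraints read $q(d)\le0$, and $q(d^0)<0$. If $J(d)$ is the Jacobian of $q$, then

$$q(d+s)=q(d)+J(d)s+Q(s). \tag{2.1}$$

Let $\Phi^*$ be the optimal value of (1.1)–(1.3). For $y=(y_1,y_2)^T$, written $(\lambda,\mu)$ in [6], the Lagrangian and its Hessian are

$$L(d,y)=\Phi(d)+y^Tq(d),\qquad H(y)=B+y_1I+y_2AA^T.$$

Gradients are taken with respect to $d$. We call $y$ a *multiplier* at a feasible point $d$ if

$$y\ge0,\qquad \nabla L(d,y)=0,\qquad y^Tq(d)=0. \tag{2.2}$$

Define

$$\Omega_0=\{y\ge0\mid H(y)\text{ is positive semidefinite}\},$$

$$\Omega_1=\{y\ge0\mid H(y)\text{ has exactly one negative eigenvalue}\},$$

where eigenvalues are counted with multiplicity. The connected components of $\Omega_1$ are its *branches*. The dual function and its set of maximizers are

$$\Psi(y)=\inf_{d\in\mathbb R^n}L(d,y),\qquad S=\arg\max_{y\in\Omega_0}\Psi(y). \tag{2.3}$$

**DEFINITION 2.1** (see [6, Definition 6.1]). *Let $S=\{\bar y\}$. Suppose that $e\in\mathbb R^2$ satisfies, for each $i=1,2$, one of the following conditions:*

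(i) *$e_i=0$;*

(ii) *$0<e_i<\bar y_i$, and the line $\{y\mid y_i=e_i\}$ does not meet $\Omega_1$.*

*Then $\Omega(e)=(\overline{\Omega}_1\cup S)\cap\{y\mid y\ge e\}$ is a related region of $S$.*

*Remark.* The wording in [6] differs in three places, with no change of content.

(a) There $\Psi(y)$ is the stationary value of $L(\cdot,y)$ if $H(y)$ is positive definite, and is $\lim_{\varepsilon\downarrow0}\Psi(y_1+\varepsilon,y_2)$ elsewhere in $\Omega_0$. This agrees with (2.3), because $\inf_d\{L(d,y)+\frac\varepsilon2\|d\|^2\}$ decreases to $\inf_dL(d,y)$ as $\varepsilon\downarrow0$.

(b) There the line in (ii) must meet $\Omega_1$ in a set with empty relative interior. Such a set is empty. Indeed, the eigenvalues of $H(y)$ are continuous and nondecreasing in $y$, so $y\in\Omega_1$ implies $y+h\in\Omega_1$ for all small $h\ge0$. Also, a negative $e_i$ gives the same region as $e_i=0$.

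(c) There the feasible set is assumed to have interior points. This gives a point $d^0$ unless $q_2\equiv0$. In that case $L$ does not depend on $y_2$, so $S$ is not a singleton.

## 3. Negative eigenvalues of the Hessian

Let $[\,\cdot\,]_+$ denote the componentwise positive part. For $\rho>0$, define the continuously differentiable function

$$P_\rho(d)=\Phi(d)+\frac\rho2\,\|[q(d)]_+\|^2. \tag{3.1}$$

It grows like $\|d\|^4$, so it attains its minimum on $\mathbb R^n$.

**LEMMA 3.1.** *Let $d$ be a global minimizer of $P_\rho$, and let $y=\rho[q(d)]_+$. Then $\nabla L(d,y)=0$ and $y\in\Omega_0\cup\Omega_1$.*

*Proof.* We have $\nabla L(d,y)=\nabla P_\rho(d)=0$. Write $J=J(d)$. For $s\in\mathbb R^n$ and $t\in\mathbb R$, put

$$h=q(d+ts)-q(d)=t\,(Js+tQ(s)).$$

Since $[\alpha+\beta]_+^2\le([\alpha]_++\beta)^2$ for all real $\alpha$ and $\beta$,

$$0\le P_\rho(d+ts)-P_\rho(d)\le L(d+ts,y)-L(d,y)+\frac\rho2\|h\|^2=\frac{t^2}{2}s^TH(y)s+\frac\rho2\|h\|^2.$$

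Dividing by $t^2/2$, and using continuity at $t=0$, we obtain

$$s^TH(y)s+\rho\,\|Js+tQ(s)\|^2\ge0\qquad\text{for all } s\in\mathbb R^n,\ t\in\mathbb R. \tag{3.2}$$

The $2\times2$ determinant $\det(Js,Q(s))$ is a continuous odd function of $s$. It therefore vanishes at some point $s$ of the unit circle of any given two-dimensional subspace. As $Q(s)\ne0$, there is then a $t$ with $Js+tQ(s)=0$, and (3.2) gives $s^TH(y)s\ge0$. Thus $H(y)$ is not negative definite on any two-dimensional subspace, so it has at most one negative eigenvalue. □

Letting $\rho\to\infty$ gives the part of Yuan's result [12] that we need.

**LEMMA 3.2.** *Some global solution of (1.1)–(1.3) has a multiplier in $\Omega_0\cup\Omega_1$.*

*Proof.* For $\rho=k=1,2,\dots$, take $d^k$ and $y^k$ as in Lemma 3.1. Since $P_k=\Phi$ on the feasible set,

$$\Phi(d^k)\le P_1(d^k)\le P_k(d^k)\le\Phi^*.$$

Hence $\{d^k\}$ is bounded, $[q(d^k)]_+\to0$, and every limit point of $\{d^k\}$ is a global solution.

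By construction, $(y^k)^Tq(d^k)\ge0$. Together with (2.1) and $\nabla L(d^k,y^k)=0$, this gives

$$(y^k)^Tq(d^0)\ge (y^k)^TJ(d^k)(d^0-d^k)=-\nabla\Phi(d^k)^T(d^0-d^k).$$

The right-hand side is bounded, $y^k\ge0$, and $q(d^0)<0$. So $\{y^k\}$ is bounded.

Let $(d,y)$ be a limit point of $\{(d^k,y^k)\}$. Then $y\ge0$, $\nabla L(d,y)=0$, and $y^Tq(d)\ge0$. As $q(d)\le0$, (2.2) holds. Finally, $\Omega_0\cup\Omega_1$ is closed by the continuity of eigenvalues, so it contains $y$. □

## 4. Location of the multipliers

We can now prove the main theorem of [6].

**THEOREM 4.1** (Chen and Yuan [6, Theorem 6.3]). *Let (1.1)–(1.3) be strictly feasible, let $S=\{\bar y\}$, and let $\Omega(e)$ be any related region of $S$. Then some global solution has a multiplier $y\in\Omega(e)$. More precisely, $y\ge e$ and $y\in\Omega_1\cup S$.*

*Proof.* Apply Lemma 3.2 with the quadratic objective $L(\cdot,e)$ in place of $\Phi$; its constant term is immaterial. The Lagrangian of this problem at the multiplier $y-e$ is $L(\cdot,y)$. We obtain a minimizer $d$ of $L(\cdot,e)$ on the feasible set and a vector $y\in\Omega_0\cup\Omega_1$ such that

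$$y\ge e,\qquad \nabla L(d,y)=0,\qquad (y_i-e_i)\,q_i(d)=0\quad(i=1,2). \tag{4.1}$$

If $y\in\Omega_0$, then $d$ minimizes the convex function $L(\cdot,y)$ on $\mathbb R^n$. Using (4.1), $e\le\bar y$, and $q(d)\le0$, we get

$$\Psi(y)=L(d,y)=L(d,e)\ge L(d,\bar y)\ge\Psi(\bar y), \tag{4.2}$$

so $y\in S$. Thus $y\in\Omega_1\cup S$ in every case.

If $e_i>0$, the line in Definition 2.1(ii) meets neither $\Omega_1$ nor $S$. Hence $y_i\ne e_i$, and (4.1) gives $q_i(d)=0$. It follows that $e^Tq(d)=0$. By (4.1) again, $y^Tq(d)=0$, so $y$ is a multiplier at $d$ for the original problem. Moreover, every feasible $x$ satisfies

$$\Phi(d)=L(d,e)\le L(x,e)\le\Phi(x),$$

so $d$ is a global solution. □

## 5. Location of the multipliers: A single branch

By examining how the branches are arranged, Chen and Yuan deduce from their theorem that at most three branches need be considered. We show directly that one suffices.

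Their sequel [7] also restricts the location of the multipliers. We have seen only its abstract, and we claim no priority for the number of branches. Part (i) of Theorem 5.2 is essentially known; see [6, section 5] and [1]. We do not know an earlier statement of part (ii).

Throughout this section we assume that

$$\text{no global solution has a multiplier in }\Omega_0. \tag{5.1}$$

Consider the problem

$$\min_{x,z\in\mathbb R^n}\ \Phi(x)+\tfrac12z^TBz\quad\text{subject to}\quad q(x)+Q(z)\le0. \tag{5.2}$$

This is (1.1)–(1.3) in the complex variable $x+iz$. Its strong duality is known [2], and it also follows at once from Lemma 3.2. Indeed, (5.2) is a strictly feasible CDT problem in $\mathbb R^{2n}$ whose Lagrangian has Hessian $\operatorname{diag}(H(y),H(y))$. Such a matrix cannot have exactly one negative eigenvalue. Hence there are a solution $(\bar x,z)$, with objective value $\bar\Phi$, and a vector $\bar y\in\Omega_0$ such that

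$$\nabla L(\bar x,\bar y)=0,\qquad H(\bar y)z=0,\qquad \bar q:=q(\bar x)+Q(z)\le0,\qquad \bar y^T\bar q=0. \tag{5.3}$$

For every $y\in\Omega_0$,

$$\Psi(y)\le L(\bar x,y)\le L(\bar x,y)+\tfrac12z^TH(y)z=\bar\Phi+y^T\bar q\le\bar\Phi, \tag{5.4}$$

with equality throughout at $y=\bar y$. Thus $\bar y\in S$.

At a global solution $d$ we have $\Psi(\bar y)\le L(d,\bar y)\le\Phi^*$. Equality in both places would make $\bar y$ a multiplier at $d$, contrary to (5.1). Therefore

$$\gamma:=\Phi^*-\Psi(\bar y)>0.$$

The set $K=\{x\mid L(x,\bar y)<\Phi^*\}$ is convex and contains $\bar x$. By (5.3), it is invariant under translation by null vectors of $H(\bar y)$, including $z$. Moreover,

$$q(x)\ne\bar q\qquad\text{for all }x\in K, \tag{5.5}$$

since otherwise $x$ would be feasible with $\Phi(x)=L(x,\bar y)<\Phi^*$. Taking $x=\bar x$ shows that $z\neq0$.

For $x\in K$, write

$$q(x+tz)-\bar q=t^2a+tb+r, \tag{5.6}$$

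where $a=Q(z)\ne0$, $b=J(x)z$, and $r=q(x)-\bar q$. The inner product of (5.6) with $v\in\mathbb R^2$ is a polynomial in $t$ with discriminant

$$D_x(v)=(v^Tb)^2-4(v^Ta)(v^Tr).$$

**LEMMA 5.1.** *Under (5.1), the quadratic form $D_x$ is positive definite for every $x\in K$.*

*Proof.* At $x=\bar x$ we have $r=-a$, so $D_{\bar x}$ is positive semidefinite. Since $K$ is connected, it suffices to show that the least eigenvalue of $D_x$ never vanishes on $K$.

Suppose that $D_x$ is positive semidefinite and $D_x(v)=0$ for some $v\ne0$. The gradient of $D_x$ then vanishes at $v$, that is,

$$(v^Tb)\,b=2(v^Ta)\,r+2(v^Tr)\,a. \tag{5.7}$$

If $v^Ta\ne0$, put $t=-v^Tb/(2v^Ta)$. Then $v^Tr=t^2v^Ta$, and (5.7) becomes $t^2a+tb+r=0$.

If $v^Ta=0$, then $D_x(v)=0$ gives $v^Tb=0$, and (5.7) gives $v^Tr=0$. So $b=\beta a$ and $r=\sigma a$ for some scalars $\beta$ and $\sigma$. Now $D_x(a)\ge0$ says that $\beta^2\ge4\sigma$.

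In both cases (5.6) vanishes at a real $t$. Since $x+tz\in K$, this contradicts (5.5). □

**THEOREM 5.2.** *Let (1.1)–(1.3) be strictly feasible and satisfy (5.1). Then the following statements hold.*

(i) *$S=\{\bar y\}$, and the null space of $H(\bar y)$ has dimension one.*

(ii) *Some global solution has a multiplier in $\Omega_1$. If $y\in\Omega_1$ is a multiplier at any global solution, then $\bar y+\alpha(y-\bar y)\in\Omega_1$ for $0<\alpha\le1$.*

(iii) *Exactly one branch of $\Omega_1$ has $\bar y$ in its closure, and it contains every $y$ as in* (ii).

*Proof.* For any $y\ge0$ and $x\in K$, (5.3) shows that $v=y-\bar y$ satisfies

$$v^Ta=\tfrac12z^TH(y)z,\qquad v^Tb=z^T\nabla L(x,y),\qquad v^Tr=L(x,y)-L(x,\bar y)-y^T\bar q. \tag{5.8}$$

(i) If $y\in S$, equality holds throughout (5.4). Hence $\nabla L(\bar x,y)=0$ and $z^TH(y)z=0$. By (5.8), $D_{\bar x}(y-\bar y)=0$, so $y=\bar y$ by Lemma 5.1.

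For $x\in K$, the first component of (5.6) has positive discriminant and thus a real root. Since $\bar q_1\le0$, the line $x+\mathbb Rz$ meets the ball (1.2). If $H(\bar y)$ had a null vector $s\ne0$ orthogonal to $z$, this would fail at $x=\bar x+\tau s\in K$ for large $\tau$.

(ii) Existence follows from Lemma 3.2 and (5.1). Let $y\in\Omega_1$ be a multiplier at a global solution $d$. Put $v=y-\bar y\ne0$, $s=\bar x-d$, and $x=d+\theta s$ with $0<\theta\le1$. The convexity of $L(\cdot,\bar y)$ and (2.2) give

$$L(x,\bar y)\le\Phi^*-\gamma\theta,\qquad L(x,y)=\Phi^*+\tfrac12\theta^2s^TH(y)s.$$

In particular, $x\in K$. Lemma 5.1 and (5.8) now yield

$$\theta^2\big(z^TH(y)s\big)^2>2\big(z^TH(y)z\big)\,v^Tr,\qquad v^Tr\ge\gamma\theta+\tfrac12\theta^2s^TH(y)s.$$

The strict inequality shows that $H(y)z\ne0$. Also $z^TH(y)z\le0$, since otherwise its right-hand side would be at least a positive multiple of $\theta$ for small $\theta$.

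For $0<\alpha\le1$, let

$$M=H(\bar y+\alpha v)=\alpha H(y)+(1-\alpha)H(\bar y).$$

Then $Mz\ne0$ and $z^TMz\le0$, so $M$ is not positive semidefinite. Since $M-\alpha H(y)$ is positive semidefinite, $M$ has at most one negative eigenvalue. Thus $\bar y+\alpha v\in\Omega_1$.

(iii) By (i), $H(\bar y)$ has $n-1$ positive eigenvalues. So for small $\varepsilon>0$ the rectangle

$$U=\{w\ge0\mid |w_i-\bar y_i|\le\varepsilon,\ i=1,2\}$$

lies in $\Omega_0\cup\Omega_1$. By the monotonicity of eigenvalues, the segment from any point of $U\cap\Omega_1$ to the lower left corner of $U$ stays in $U\cap\Omega_1$. Hence $U\cap\Omega_1$ is connected, and at most one branch has $\bar y$ in its closure. By (ii), the branch containing $y$ has this property. □

*Example* 5.3 (data from [6, Example 5.2]). Take $B=\operatorname{diag}(-2,2)$, $A=I$, $g=(2,0)^T$, $c=(-2,0)^T$, $\Delta=2$, and $\xi=1$. The only global solution is $(2,0)^T$, and its only multiplier is $y=(1,0)^T$. Conditions (5.3) hold with $\bar x=(7/4,0)^T$, $z=(\sqrt{15}/4,0)^T$, and $\bar y=(1,1)^T$. Apart from $\bar y$ itself, the segment from $y$ to $\bar y$ lies in $\Omega_1=\{w\ge0\mid w_1+w_2<2\}$.

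## 6. Conclusions

For a strictly feasible CDT problem with a unique dual maximizer, the location theorem follows from the penalty inequality (3.2), one passage to the limit, and the comparison (4.2). The proof needs no derivatives of the dual function and no description of the branches.

When no global solution has a positive semidefinite Hessian of the Lagrangian, a search for the multipliers can be restricted to the points of $\Omega_1$ that are joined to $\bar y$ by a half-open segment in $\Omega_1$. We have not investigated whether this leads to an efficient algorithm.

## REFERENCES

[1] W. Ai and S. Zhang, *Strong duality for the CDT subproblem: A necessary and sufficient condition*, SIAM J. Optim., 19 (2009), pp. 1735–1756.

[2] A. Beck and Y. C. Eldar, *Strong duality in nonconvex quadratic optimization with two quadratic constraints*, SIAM J. Optim., 17 (2006), pp. 844–860.

[3] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

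[4] I. M. Bomze and M. L. Overton, *Narrowing the difficulty gap for the Celis–Dennis–Tapia problem*, Math. Program., 151 (2015), pp. 459–476.

[5] M. R. Celis, J. E. Dennis, and R. A. Tapia, *A trust region strategy for nonlinear equality constrained optimization*, in Numerical Optimization, P. T. Boggs, R. H. Byrd, and R. B. Schnabel, eds., SIAM, Philadelphia, 1985, pp. 71–82.

[6] X. Chen and Y. Yuan, *On local solutions of the Celis–Dennis–Tapia subproblem*, SIAM J. Optim., 10 (2000), pp. 359–383.

[7] X. Chen and Y. Yuan, *On maxima of dual function of the CDT subproblem*, J. Comput. Math., 19 (2001), pp. 113–124.

[8] G. Li and Y. Yuan, *Compute a Celis–Dennis–Tapia step*, J. Comput. Math., 23 (2005), pp. 463–478.

[9] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80 (1973), pp. 922–925.

[10] J. M. Peng and Y. Yuan, *Optimality conditions for the minimization of a quadratic with two quadratic constraints*, SIAM J. Optim., 7 (1997), pp. 579–594.

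[11] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata, *Solving generalized CDT problems via two-parameter eigenvalues*, SIAM J. Optim., 26 (2016), pp. 1669–1694.

[12] Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming, 47 (1990), pp. 53–63.
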